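# Sharp Conditions for Global Convergence of a Recurrent Neural Network for Nonlinear Convex Optimization and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alipour, Rostamy and Malek proved that a projection neural network for convex programming converges when the Hessian of the objective is positive definite and the initial primal variables and inequality multipliers are nonnegative. For the same network, and for twice continuously differentiable convex programs having a Karush-Kuhn-Tucker (KKT) point, we replace both restrictions by sharp conditions. Every trajectory is bounded if the Hessians of the constraints satisfy a growth condition of Osgood type. When the Osgood integral converges, finite-time blow-up can occur even for a strongly convex objective. No growth condition is needed if the initial inequality multipliers are nonnegative. We then give an eigenvector test that is necessary and sufficient for all bounded trajectories to converge. When the optimal solution is unique, a second-order version is necessary and sufficient for exponential convergence. The boundedness and convergence results extend to variational inequalities with a continuously differentiable monotone mapping.

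**Key words:** Neural networks, convex programming, variational inequality, arbitrary initial point, Osgood condition, exponential convergence.

## 1. INTRODUCTION

Solving optimization problems by analog dynamics goes back to Pyne (1956) and, in neural form, to Kennedy and Chua (1988). A particularly simple model results from applying the globally projected dynamics of Friesz *et al.* (1994) to the KKT system. It was studied by Xia (2004) and by Alipour *et al.* (2011). The main result of the latter paper, its Theorem 3, gives Lyapunov stability and convergence when $\nabla^2f$ is positive definite everywhere and the initial point satisfies the sign constraints.

Other sufficient conditions are due to Xia and Feng (2005). Xia and Feng (2004) obtained exponential estimates for the part of the state that corresponds to a positive definite block of the Jacobian. Monotonicity alone does not exclude cycles (Liang, 2002). Different networks have been designed to relax the hypotheses (Gao and Liao, 2009) or to allow arbitrary initial points (Xia *et al.*, 2008). Retnaraj *et al.* (2026) proved exponential stability on the whole space for firing-rate networks under Lyapunov diagonal stability, which the zero diagonal block of a KKT Jacobian rules out.

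Closely related work concerns other primal-dual flows. Holding and Lestas (2021) showed that the limiting solutions of the discontinuous subgradient flow solve linear equations, and derived convergence criteria from this. You and Mallada (2020) gave sufficient conditions based on observability. Tang *et al.* (2020) proved semi-global exponential stability of an augmented flow, assuming strong convexity and linearly independent active gradients. Those flows are nonexpansive. The present network need not be, and its KKT mapping can lose monotonicity when a multiplier is negative.

We leave the network unchanged and assume that the program is convex, is twice continuously differentiable and has a KKT point. We prove three results which, to our knowledge, are new.

1. We find the exact growth threshold on the constraint Hessians that guarantees bounded trajectories from **every** initial point. In terms of the constraint violation $\rho$, growth like $\rho\log\rho$ is admissible, while $\rho(\log\rho)^{1+\varepsilon}$ permits blow-up (Theorems 2 and 3).
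2. We give a **necessary and sufficient** condition for all bounded trajectories to converge, checked near a single KKT point (Theorem 4).
3. For programs with a unique optimal solution, we give a necessary and sufficient condition for **exponential** convergence. Neither unique multipliers nor strict complementarity is assumed (Theorem 5).

Section 2 formulates the problem, and Section 3 describes the network. Section 4 contains the main theorems. Section 5 treats variational inequalities, Section 6 gives examples, and Section 7 concludes.

## 2. Problem Formulation

Consider
$$\min f(x)\quad\text{s.t.}\quad g(x)\ge0,\quad Ax=b,\quad x\ge0,\tag{1}$$
where $A\in R^{r\times n}$, $f$ is convex, $g_1,\dots,g_m$ are concave, and all these functions are $C^2$ on $R^n$. Put $L(x,y,z)=f(x)-y^Tg(x)-z^T(Ax-b)$, $N=n+m+r$, $\Omega=R^n_+\times R^m_+\times R^r$, and
$$H(u)=\begin{pmatrix}\nabla f(x)-\nabla g(x)^Ty-A^Tz\\ g(x)\\ Ax-b\end{pmatrix},\qquad u=(x,y,z).\tag{2}$$
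The first block is denoted $H_x$. The set of KKT points is
$$S=\{s\in\Omega:\ H(s)^T(q-s)\ge0\ \text{ for all }q\in\Omega\}.$$
**We assume throughout that $S\neq\emptyset$.**

Let $D_i(x',x)=g_i(x)+\nabla g_i(x)^T(x'-x)-g_i(x')\ge0$. Direct expansion gives
$$(H(u)-H(u'))^T(u-u')=(\nabla f(x)-\nabla f(x'))^T(x-x')+\sum_i\big[y_iD_i(x',x)+y_i'D_i(x,x')\big],\tag{3}$$
$$v^T\nabla H(u)v=v_x^T\Big(\nabla^2f(x)-\sum_iy_i\nabla^2g_i(x)\Big)v_x,\tag{4}$$
where $v_x$ is the first block of $v$. Both expressions are nonnegative for $u,u'\in\Omega$.

**Lemma 1:** The projection $P$ onto $\Omega$ is nonexpansive, and $(v-Pv)^T(q-Pv)\le0$ for $v\in R^N$, $q\in\Omega$. Moreover, $s\in S$ if and only if $s=P(s-H(s))$.

**Proof:** See (Facchinei and Pang, 2003, Section 1.5). ∎

**Lemma 2:** Let $T$ be continuous and monotone on a closed convex set $K$, and let
$$\mathcal G=\{(q,\zeta):\ q\in K,\ (T(q)-\zeta)^T(q'-q)\ge0\ \text{ for all }q'\in K\}.$$
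Any two members of $\mathcal G$ satisfy $(\zeta-\zeta')^T(q-q')\ge0$. If equality holds for any two members of $\mathcal R\subset\mathcal G$, then the closed convex hull of $\mathcal R$ lies in $\mathcal G$.

**Proof:** The first claim follows by adding the defining inequalities. Let $(q,\zeta)=\sum\alpha_i(q_i,\zeta_i)$ be a convex combination from $\mathcal R$. Then
$$\sum_i\alpha_i\zeta_i^Tq_i-\zeta^Tq=\tfrac12\sum_{i,j}\alpha_i\alpha_j(\zeta_i-\zeta_j)^T(q_i-q_j)=0.$$
Hence, by monotonicity, for every $q'\in K$,
$$(T(q')-\zeta)^T(q'-q)=\sum_i\alpha_i(T(q')-\zeta_i)^T(q'-q_i)\ge0.$$
As in Minty's classical argument, replace $q'$ by $q+\theta(q'-q)$, divide by $\theta$ and let $\theta\downarrow0$. This gives $(q,\zeta)\in\mathcal G$. Finally, $\mathcal G$ is closed. ∎

From now on $\mathcal G$ refers to $T=H$, $K=\Omega$. Taking $\mathcal R=S\times\{0\}$ shows that $S$ is closed and convex.

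**Definition 1:** A *gauge* is a nondecreasing function $\mu:[1,\infty)\to[1,\infty)$ such that $\mu(\rho)/\rho$ is nonincreasing. Put $\rho_i(x)=1+\max\{0,-g_i(x)\}$. The constraint $g_i$ has *$\mu$-growth* if for each $\ell\ge0$ there is $C$ with
$$\|\nabla^2g_i(x)\|\le C\rho_i(x)\,\mu(\rho_i(x))\qquad\text{whenever }\min_jx_j\ge-\ell.\tag{5}$$
The gauge satisfies the *Osgood condition* if
$$\int_1^\infty\frac{d\rho}{\rho\,\mu(\rho)}=\infty.\tag{6}$$

Gauges are Lipschitz continuous. The gauge $\mu\equiv1$ covers all constraints with bounded Hessian, and any constant minus a sum of exponentials or even powers of affine functions. The gauge $1+\log\rho$ covers $2-e^{\|x\|^2}$. For $\gamma>0$, the gauge $(1+\gamma^{-1}\log\rho)^\gamma$ satisfies (6) exactly when $\gamma\le1$.

Next, fix any $u^*=(x^*,y^*,z^*)$ in the relative interior of $S$, and set
$$I=\{j:x_j^*>0\},\qquad I_0=\{j:x_j^*=0=(H_x(u^*))_j\},$$
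$$J=\{i:y_i^*>0\},\qquad J_0=\{i:y_i^*=0=g_i(x^*)\}.$$
Thus $J\cup J_0$ indexes the active constraints. Let $B$ be the matrix whose rows are $\nabla g_i(x^*)^T$, $i\in J$, followed by the rows of $A$.

**Definition 2:** A nonzero $d\in R^n$ is a *mode* if

- (M1) $d_j=0$ for $j\notin I$, and $\nabla g_i(x^*)^Td=0$ for $i\in J_0$;
- (M2) for some $\omega>0$, $(B^TBd)_j=\omega^2d_j$ for all $j\in I\cup I_0$.

A mode is *undamped* if $f$ and all $g_i$, $i\in J\cup J_0$, are affine on a segment $[x^*-\theta d,x^*+\theta d]$ with $\theta>0$.

The absence of undamped modes is a nonlinear analogue of the eigenvector test of Hautus (1969).

## 3. Neural Network Model

The network is
$$\frac{d}{dt}\begin{pmatrix}x\\y\\z\end{pmatrix}=\begin{pmatrix}-x+(x-\nabla f(x)+\nabla g(x)^Ty+A^Tz)^+\\-y+(y-g(x))^+\\b-Ax\end{pmatrix}.\tag{7}$$
Its right side is $V(u)=p(u)-u$, where $p(u)=P(u-H(u))$. In coordinates, $V_l=-\min\{u_l,H_l\}$ for $l\le n+m$, and $V_l=-H_l$ otherwise. The equilibria are the points of $S$.

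Since $V$ is locally Lipschitz, each $u_0\in R^N$ determines a unique maximal solution $u(t)=\Phi_tu_0$, and
$$u(t)=e^{-t}u_0+\int_0^te^{\tau-t}p(u(\tau))\,d\tau.\tag{8}$$
Put $a=Pu_0-u_0$. Then $a\in\Omega$, and (8) gives $u(t)+e^{-t}a\in\Omega$. In particular, $\Omega$ is invariant.

Define $\nu=-H-V$ and $\epsilon=\nu^TV$. By Lemma 1,
$$\nu(u)^T(q-u)\le\epsilon(u)\qquad(u\in R^N,\ q\in\Omega),\tag{9}$$
so $\epsilon\ge0$ on $\Omega$. We use the regularized gap function
$$G(u)=\max_{q\in\Omega}\Big\{H(u)^T(u-q)-\tfrac12\|u-q\|^2\Big\}=\epsilon(u)+\tfrac12\|V(u)\|^2,$$
in which the maximum is attained at $p(u)$. Fukushima (1992) showed that $G$ is $C^1$ on $R^N$ when $H$ is, with $\nabla G=H+V-\nabla H^TV$. Therefore
$$\nabla G^TV=-\epsilon-V^T\nabla H\,V.\tag{10}$$
The next function is the energy used by Alipour *et al.* (2011), minus a linear term.

**Lemma 3:** For $s\in S$ let
$$E(u)=G(u)+\tfrac12\|u-s\|^2-H(s)^T(u-s),\qquad \chi(u)=(H(u)-H(s))^T(u-s).$$
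On all of $R^N$,
$$\chi+\tfrac12\|p-s\|^2\le E\le\tfrac12\|u-s\|^2+\tfrac12\|H(u)-H(s)\|^2,\tag{11}$$
$$\nabla E^TV\le-\chi-V^T\nabla H\,V.\tag{12}$$

**Proof:** The function maximized in $G$ is strongly concave with modulus one. Comparing its values at $p$ and $s$ gives the lower bound. The upper bound follows from
$$G-H(s)^T(u-s)=-(H(u)-H(s))^TV-\tfrac12\|V\|^2-H(s)^T(p-s).$$
Finally, (10) gives
$$\nabla E^TV=-\nu^T(p-s)-H(s)^T(p-s)-\chi-V^T\nabla H\,V,$$
and the first two terms on the right are nonpositive. ∎

**Theorem 1:** Every $s\in S$ is Lyapunov stable in $R^N$. For $u_0\in\Omega$ the solution exists for all $t\ge0$, and
$$\|u(t)-s\|^2\le\|u_0-s\|^2+\|H(u_0)-H(s)\|^2.\tag{13}$$

**Proof:** On $\Omega$ we have $\chi\ge0$ and $\nabla E^TV\le0$. Thus (11) bounds $\|p(u(t))-s\|^2$ by the right side of (13), and (8) gives (13).

Now let $u_0\in R^N$ be close to $s$, and put $\tilde u=u+e^{-t}a\in\Omega$. While $\|u-s\|\le1$, we have $\|\dot{\tilde u}-V(\tilde u)\|\le C\|a\|e^{-t}$. Since $\nabla E$ is locally bounded, $E(\tilde u(t))\le E(Pu_0)+C\|a\|$. By (11),
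$$\|p(u(t))-s\|\le\big(2E(Pu_0)+2C\|a\|\big)^{1/2}+C\|a\|.$$
Here $C$ is independent of $u_0$ and $t$, so the right side tends to zero as $u_0\to s$. By (8), the trajectory then never leaves any prescribed small ball about $s$. ∎

## 4. Analysis of the Network Dynamics and Global Convergence

Outside $\Omega$ the energy can increase. However, a negative multiplier rises at least as fast as its constraint is violated. This limits the total violation that can occur while monotonicity fails.

**Theorem 2:** Let $\mu$ be a gauge satisfying (6), and let $u_0\in R^N$. Suppose that $g_i$ has $\mu$-growth for every $i$ with $y_i(0)<0$. Then the solution of (7) exists for all $t\ge0$ and is bounded. In particular, no growth condition is needed when $y(0)\ge0$.

**Proof:** We work on the maximal interval of existence. Constants may depend on $u_0$ but not on $t$. Write $\rho_i=\rho_i(x(t))$ and
$$\eta_i=\max\{0,-y_i\},\qquad\sigma=1+\|V(u)\|,\qquad U=e^{-t/2}(1+\|u\|),\qquad k=e^{-t/2}+\sum_i\eta_i\rho_i.$$
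Since $u+e^{-t}a\in\Omega$, we have $\eta_i(t)\le e^{-t}\eta_i(0)$ and $x_j(t)\ge-\|a\|$. So (5) is available whenever $\eta_i>0$.

*Step 1: the loss of monotonicity.* If $\eta_i>0$, then $\dot y_i=\max\{-y_i,-g_i\}\ge\rho_i-1$, and hence $\rho_i\le\sigma$. It also follows that
$$\eta_i\rho_i\le\eta_i-\tfrac12\tfrac{d}{dt}\eta_i^2$$
at all times. Thus $k$ is integrable over the whole interval of existence. By (4) and (5),
$$V^T\nabla H\,V\ge-C\mu(\sigma)\sigma^2\sum_i\eta_i\rho_i.\tag{14}$$

Fix $u'=(x',y',z')\in\Omega$. For an index with $\eta_i>0$, let $\phi(\theta)=D_i(x'+\theta(x-x'),x')$ on $[0,1]$. Then
$$\phi(0)=\phi'(0)=0,\qquad\phi(1)\le C(\sigma+\|x\|).$$
The function $\rho_i(\cdot)$ is convex, so on $[x',x]$ it is at most $\max\{\rho_i(x'),\sigma\}$. Hence $0\le\phi''\le C\sigma\mu(\sigma)\|x-x'\|^2$. Integrating $(\phi'^2)'=2\phi'\phi''$ gives $\phi'(1)^2\le2\phi(1)\max\phi''$. Since $D_i(x',x)=\phi'(1)-\phi(1)\le\phi'(1)$, identity (3) yields
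$$(H(u)-H(u'))^T(u-u')\ge-Ce^{-t}\sqrt{\mu(\sigma)}\,(1+\|u\|)(\sigma+\|u\|),\tag{15}$$
where $C$ also depends on $u'$.

*Step 2: an inequality for the speed.* The point
$$q=u+e^{-t}(a-u)=(1-e^{-t})(u+e^{-t}a)+e^{-2t}a$$
lies in the convex cone $\Omega$. By (9),
$$\epsilon\ge e^{-t}\big[(H(u)-H(a))^T(u-a)+(H(a)+V)^T(u-a)\big].$$
Using (15) with $u'=a$, we obtain
$$-\epsilon\le Ce^{-t/2}\beta,\qquad\text{where }\beta=\sqrt{\mu(\sigma)}\,U(\sigma+U).$$
Integrate (10), and use (14) and $\frac12\|V\|^2=G-\epsilon$. The result is
$$\sigma(t)^2\le C_1\Big[1+\beta(t)+\int_0^tk\,\big(\beta+\mu(\sigma)\sigma^2\big)\,d\tau\Big].\tag{16}$$

*Step 3: the speed is bounded.* For $K>\sigma(0)$ define $\Lambda(t)$ by
$$\int_K^{\Lambda(t)}\frac{d\rho}{\rho\mu(\rho)}=K\int_0^tk\,d\tau.$$
By (6) and the integrability of $k$, $\Lambda$ is well defined and bounded. It satisfies $\Lambda(0)=K$ and $\dot\Lambda=Kk\Lambda\mu(\Lambda)$.

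Suppose that $\sigma$ first reaches $\Lambda$ at time $t_1$. For $t\le t_1$,
$$U(t)\le1+\|u_0\|+\int_0^tk\Lambda\,d\tau=1+\|u_0\|+\frac1K\int_K^{\Lambda(t)}\frac{d\rho}{\mu(\rho)}.$$
The gauge properties give $\mu(\Lambda)\le\mu(1)\Lambda^2/K$, and $\sqrt{\mu(\Lambda)}/\mu(\rho)\le\sqrt{\Lambda/\rho}$ for $1\le\rho\le\Lambda$. Therefore
$$\sqrt{\mu(\Lambda)}\,U\le C_2K^{-1/2}\Lambda\qquad\text{on }[0,t_1],$$
with $C_2$ independent of $K$. If $K\ge C_2^2$, it follows that $U\le\Lambda$ and $\beta\le2C_2K^{-1/2}\Lambda^2\le2\Lambda^2$ there. Also,
$$\int_0^{t_1}k\mu(\Lambda)\Lambda^2\,d\tau\le\frac{\Lambda(t_1)^2}{2K}.$$
Dividing (16) at $t_1$ by $\Lambda(t_1)^2$ gives
$$1\le C_1\Big[K^{-2}+2C_2K^{-1/2}+\frac3{2K}\Big].$$
This is false for large $K$. For such $K$ we have $\sigma<\Lambda$ throughout. Thus the speed is bounded, the solution is global, and $\|u(t)\|\le C(1+t)$.

*Step 4: the state is bounded.* Take $s\in S$. Now (14) and (15) give
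$$V^T\nabla H\,V\ge-Ce^{-t},\qquad\chi\ge-C(1+t)^2e^{-t}.$$
By (12), $E(u(t))$ is bounded above. Then $p(u(t))$ is bounded by (11), and $u(t)$ is bounded by (8). ∎

**Theorem 3:** Let $\mu$ be a gauge for which (6) fails. There is a program (1) with $n=m=1$, $r=0$, $f(x)=x^2/2$, a strictly feasible point and a constraint of $\mu$-growth, for which a solution of (7) blows up in finite time.

**Proof:** The minimum of $\mu$ and $(1+\frac12\log\rho)^2$ is again a gauge for which (6) fails. So we may assume $\mu(\rho)\le(1+\frac12\log\rho)^2$. Let
$$\psi''=\psi\,\mu(\psi),\qquad\psi(0)=1,\quad\psi'(0)=0.$$
Then $\psi\ge1$ is even and convex, and
$$\psi'^2=2\int_1^\psi\rho\mu(\rho)\,d\rho\le\psi^2\mu(\psi).$$
Hence $|(\log\psi)'|\le1+\frac12\log\psi$, so $\psi$ is defined on all of $R$. Since $\psi''\ge1$, we have $\psi'(x)\ge x$ for $x\ge0$. Inserting $\mu(\rho)\ge\rho\mu(\psi)/\psi$ in the integral gives $\psi'^2\ge\frac12\psi^2\mu(\psi)$ whenever $\psi\ge2$.

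Take $g=2-\psi$. Then $g(0)=1$, and $(0,0)$ is a KKT point. Since $\psi\le2\rho_1$, we have $|g''|\le4\rho_1\mu(\rho_1)$. Choose $x_0>0$ with
$$\psi(x_0)\ge3,\qquad2\int_{\psi(x_0)}^\infty\frac{d\rho}{\rho\mu(\rho)}<1,$$
and start at $(x_0,-3)$. As long as $y\le-2$,
$$\dot x=-x-y\psi'(x)\ge\psi'(x),\qquad0<\dot y=\max\{-y,\psi(x)-2\}\le\psi(x).$$
Thus $\frac d{dt}\psi(x)\ge\frac12\psi^2\mu(\psi)$, and the choice of $x_0$ gives $\int_0^t\psi(x(\tau))\,d\tau<1$. Consequently $y$ never reaches $-2$, and $3t<1$ throughout the interval of existence. ∎

We now determine when bounded trajectories converge. The first part of the next proof adapts the description of limit sets of contraction semigroups by Dafermos and Slemrod (1973); see also Holding and Lestas (2021). A *circle* of frequency $\omega>0$ means a function $c(t)=v_1\cos\omega t+v_2\sin\omega t$ with $v_1\perp v_2$ and $\|v_1\|=\|v_2\|>0$.

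**Lemma 4:** If some trajectory starting in $\Omega$ does not converge to a point of $S$, there is a circle $c$ such that
$$(u^*+\theta c(t),\,-\theta\dot c(t))\in\mathcal G\qquad\text{for all }t\text{ and all }\theta\in[0,1].$$

**Proof:** The limit set $\Gamma\subset\Omega$ of the trajectory is nonempty and compact, and $\Phi_t\Gamma=\Gamma$. By stability it contains no equilibrium. By (10), $G$ is nonincreasing along the trajectory, hence constant on $\Gamma$. Applying (10) on $\Gamma$ shows that $\epsilon=0$ there. By (9), $(w,-V(w))\in\mathcal G$ for all $w\in\Gamma$. Lemma 2 now shows that $\Phi_t$ is nonexpansive on $\Gamma$.

A nonexpansive map of a compact metric space onto itself is an isometry (Burago *et al.*, 2001, Section 1.6). Each $\Phi_t|_\Gamma$ therefore extends uniquely to an affine isometry of the affine hull of $\Gamma$. These extensions form a continuous semigroup and fix the centroid of the convex hull of $\Gamma$. About that point they are generated by a skew-symmetric matrix. So a trajectory in $\Gamma$ has the form
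$$w(t)=\bar u+c_1(t)+\dots+c_\ell(t),\qquad\ell\ge1,$$
with circles of distinct frequencies $\omega_1,\dots,\omega_\ell$ in mutually orthogonal planes.

Let $\mathcal R=\{(w(t),-\dot w(t)):t\ge0\}\cup(S\times\{0\})$. Skew-symmetry gives $(\dot w(t)-\dot w(\tau))^T(w(t)-w(\tau))=0$. For $s\in S$, the function $\dot w^T(w-s)=\dot w^T(\bar u-s)$ is nonpositive by Lemma 2. It is a trigonometric polynomial of mean zero, so it vanishes identically. Hence the closed convex hull of $\mathcal R$ lies in $\mathcal G$.

Average $(w(\tau),-\dot w(\tau))$ over $\tau\ge0$, first uniformly and then with the nonnegative weight $1+\cos\omega_1(\tau-t)$. This shows that the hull contains
$$(\bar u,0)\qquad\text{and}\qquad\big(\bar u+\tfrac12c_1(t),\,-\tfrac12\dot c_1(t)\big).$$
In particular, $\bar u\in S$. As $u^*$ is relatively interior, $u^*=\alpha\bar u+(1-\alpha)s$ for some $s\in S$ and $\alpha\in(0,1]$. Taking convex combinations proves the lemma with $c=\alpha c_1/2$. ∎

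**Theorem 4:** The following statements are equivalent.

i) There is no undamped mode.

ii) Every trajectory of (7) starting in $\Omega$ sufficiently near $u^*$ converges.

iii) Every bounded trajectory of (7) in $R^N$ converges to a KKT point.

When they hold, (7) converges from every initial point with $y(0)\ge0$. If all $g_i$ have $\mu$-growth for a gauge satisfying (6), they are equivalent to convergence from every point of $R^N$.

**Proof:** Theorem 2 gives iii) ⇒ ii) and reduces the last two assertions to the equivalence.

Call the coordinates $x_I,y_J,z$ *free*. Consider $q=u^*+\theta c(t)$, where $c$ is supported on the free coordinates. Let $\xi$ be the $x$-part of $c$, let $\lambda$ be its $(y_J,z)$-part, and put $x=x^*+\theta\xi$.

If a differentiable convex function on $R^n$ is affine on $[x^*,x]$, its gradients at the two ends agree, because $x$ minimizes its difference from the tangent at $x^*$. So, if $f$ and $g_i$, $i\in J$, are affine on that segment,
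$$H_x(q)=H_x(u^*)-\theta B^T\lambda,\qquad(g_J(x),\,Ax-b)=\theta B\xi.\tag{17}$$

*ii) ⇒ i).* Given an undamped mode, set $\xi=d\cos\omega t$ and $\lambda=-\omega^{-1}Bd\sin\omega t$. Then
$$\dot\xi_j=(B^T\lambda)_j\quad(j\in I\cup I_0),\qquad\dot\lambda=-B\xi.\tag{18}$$
Let $\theta>0$ be small. On free coordinates, (17) and (18) give $V_l(q)=-H_l(q)=\dot q_l$. On the coordinates indexed by $I_0$ and $J_0$, both $q_l$ and $H_l(q)$ vanish. On all remaining coordinates, $q_l=0<H_l(q)$. Thus $q$ is a nonconstant periodic solution in $\Omega$, arbitrarily near $u^*$.

*i) ⇒ iii).* Suppose first that a trajectory starting in $\Omega$ fails to converge to a point of $S$, and take $c$ from Lemma 4. Since $u^*\pm c(t)\in\Omega$, the circle is supported on the free coordinates. For small $\theta>0$, membership in $\mathcal G$ says that $H_l(q)=-\theta\dot c_l$ on free coordinates and $H_l(q)\ge0$ on the others. Hence
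$$(H(q)-H(u^*))^T(q-u^*)=-\theta^2\dot c^Tc=0.$$
All terms in (3) must vanish. Therefore $f$ and $g_i$, $i\in J$, agree with their tangents at $x^*$ on $[x^*-\theta\xi(t),x^*+\theta\xi(t)]$, and (17) holds. For $i\in J_0$,
$$0\le g_i(x^*\pm\theta\xi)\le\pm\theta\nabla g_i(x^*)^T\xi.$$
So $\nabla g_i(x^*)^T\xi=0$, and $g_i$ vanishes on the same segment.

For $j\in I_0$, the sinusoid $-(B^T\lambda)_j$ is nonnegative and hence zero. Together with the equations on the free coordinates, this proves (18). Differentiating gives $(B^TB\xi)_j=\omega^2\xi_j$ on $I\cup I_0$. If $\xi\equiv0$, then (18) makes $c$ constant, which is impossible. Any nonzero value of $\xi$ is an undamped mode, contrary to i).

Now take any bounded trajectory in $R^N$. Its limit set is nonempty, compact and invariant, and lies in $\Omega$ by (8). A trajectory in this set converges by the preceding argument, so the set contains an equilibrium. By Theorem 1 the original trajectory converges to it. ∎

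To study the rate, put $\delta(u)=\operatorname{dist}(u,S)$.

**Definition 3:** The network is *exponentially convergent* if for each bounded $X\subset\Omega$ there are $C,\gamma>0$ with $\delta(\Phi_tu)\le Ce^{-\gamma t}\delta(u)$ for all $u\in X$ and $t\ge0$.

**Lemma 5:** Suppose that $H(u)=Mu+h$, that $S$ is a polyhedron, and that all trajectories in $\Omega$ converge. For each $s\in S$ there is $T>0$ such that $\delta(\Phi_Tu)\le\frac14\delta(u)$ for all $u\in\Omega$ near $s$.

**Proof:** Otherwise there are $u_k\to s$ in $\Omega\setminus S$ with $\delta(\Phi_ku_k)>\frac14\delta(u_k)$. Let $\tau_k=1/\delta(u_k)\to\infty$, and let $w_k/\tau_k$ be the point of $S$ nearest to $u_k$. For large $k$, the pair $(w_k,\tau_k)$ belongs to the polyhedron
$$\Pi=\{(w,\tau):\tau\ge1,\ w/\tau\in S\}.$$
For $(w,\tau)\in\Pi$, the substitution $v=\tau u-w$ transforms (7) into
$$\dot v_l=\begin{cases}-\min\{v_l+w_l,\ (Mv)_l+(Mw+\tau h)_l\},&l\le n+m,\\-(Mv)_l,&l>n+m.\end{cases}\tag{19}$$
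Call $w_l$ and $(Mw+\tau h)_l$, $l\le n+m$, the *offsets*. They are nonnegative and linear in $(w,\tau)$, and one of each pair is zero. Pass to a subsequence along which all offsets converge in $[0,\infty]$ and the unit vectors $\tau_ku_k-w_k$ converge to some $v_0$. The right sides of (19) are uniformly Lipschitz, and converge uniformly on bounded sets to the field with the limiting offsets.

Let $\Pi'$ be the subset of $\Pi$ on which the offsets with finite limits equal those limits. It is nonempty because linear images of polyhedra are closed. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. So there are $(w_k',\tau_k')\in\Pi'$ with $(w_k',\tau_k')-(w_k,\tau_k)\to0$.

Put $\kappa=(1+\|M\|^2)^{1/2}$. For large $k$, we have $w_k'+v_0\in\Omega$, and system (19) for $(w_k',\tau_k')$ coincides with the limiting system on the ball $\|v\|\le\kappa$. By (13), its solution from $v_0$ stays in that ball. This solution $v(t)$ is therefore independent of $k$ and solves the limiting system. By hypothesis it has a limit $\bar v$, and $s_k=(w_k'+\bar v)/\tau_k'\in S$. Moreover, $s_k\to s$, and hence $\tau_ks_k-w_k\to\bar v$.

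Choose $T$ with $\|v(T)-\bar v\|<1/(4\kappa)$. Continuous dependence gives $\tau_k\Phi_Tu_k-w_k\to v(T)$. Hence $\tau_k\|\Phi_Tu_k-s_k\|<1/(4\kappa)$ for large $k$. By (13), $\tau_k\delta(\Phi_ku_k)<\frac14$ for large $k$, a contradiction. ∎

As usual, $d$ is a *critical direction* if $\nabla f(x^*)^Td=0$, $Ad=0$, $d_j\ge0$ for $j\notin I$, and $\nabla g_i(x^*)^Td\ge0$ for $i\in J\cup J_0$.

**Theorem 5:** Suppose that $x^*$ is the only optimal solution of (1). Then (7) is exponentially convergent if and only if, for every $s\in S$, the kernel of $\nabla^2_{xx}L(s)$ contains no mode and no nonzero critical direction. In that case every bounded trajectory in $R^N$ converges to a KKT point at an exponential rate.

**Proof:** Here $S$ is the product of $\{x^*\}$ and a polyhedron of multipliers. Fix $s\in S$ and let $\tilde H(u)=H(s)+\nabla H(s)(u-s)$. This is the mapping (2) for the convex quadratic program, in the variable $x=x^*+d$,
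$$\min\ \nabla f(x^*)^Td+\tfrac12d^T\nabla^2_{xx}L(s)d\quad\text{s.t.}\quad g(x^*)+\nabla g(x^*)d\ge0,\quad Ad=0,\quad x^*+d\ge0.$$
Let $\tilde S$ be its KKT set and $\tilde\Phi$ its network flow. Since $\tilde H=H$ when $x=x^*$, we have $S=\tilde S\cap\{x=x^*\}$.

The KKT conditions give $\nabla f(x^*)^Td\ge0$ for feasible $d$. So the optimal $d$ are the feasible ones with $\nabla f(x^*)^Td=0$ and $\nabla^2_{xx}L(s)d=0$. Thus $\tilde S=S$ exactly when the kernel contains no nonzero critical direction. In that case the two programs have the same modes, and those undamped for the quadratic program are the ones in the kernel. By Theorem 4, the stated condition at $s$ is equivalent to
$$\tilde S=S\quad\text{and all trajectories of }\tilde\Phi\text{ in }\Omega\text{ converge.}\tag{20}$$

Applying (13) at the nearest point of $S$ gives, on bounded subsets of $\Omega$,
$$\delta(\Phi_tu)\le C\delta(u)\qquad(t\ge0).\tag{21}$$
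The $C^1$ mapping $H-\tilde H$ vanishes on $S$ and has zero derivative at $s$, so it is $o(\delta(u))$ as $u\to s$. By (21) and Gronwall's inequality, for fixed $T$,
$$\|\Phi_Tu-\tilde\Phi_Tu\|=o(\delta(u))\qquad\text{as }u\to s\text{ in }\Omega.\tag{22}$$

*Sufficiency.* Assume (20) for every $s$. Lemma 5 and (22) give $T$ such that $\delta(\Phi_Tu)\le\frac12\delta(u)$ near $s$. Stability allows us to iterate this inequality. Together with (21), it gives the estimate of Definition 3 on a neighborhood of $s$ in $\Omega$.

An undamped mode of (1) would lie in the kernel, so all trajectories in $\Omega$ converge by Theorem 4. Every point of $\Omega$ thus has a relative neighborhood that is carried, at some finite time, into one of the neighborhoods just found. A finite covering and (21) give the estimate on every compact subset of $\Omega$.

*Necessity.* Exponential convergence and (22) give $T$ such that $\delta(\tilde\Phi_Tu)\le\frac12\delta(u)$ near $s$. No point of $\tilde S\setminus S$ can then lie near $s$. Since $\tilde S$ is convex and $S=\tilde S\cap\{x=x^*\}$, it follows that $\tilde S=S$. By iteration and stability, all trajectories of $\tilde\Phi$ starting in $\Omega$ near $s$ converge. There are relatively interior points of $S$ arbitrarily near $s$. Theorem 4, applied at such a point, proves (20).

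*Initial points outside $\Omega$.* Let $u(t)$ be bounded and let $T$ be large. By (8), $\|u(jT)-Pu(jT)\|\le\|a\|e^{-jT}$. Comparing with the trajectory from $Pu(jT)$ gives
$$\delta(u((j+1)T))\le\tfrac12\delta(u(jT))+Ce^{-jT}.$$
On bounded sets $\|V(u)\|\le C\delta(u)$. Hence $\delta(u(t))$ and $\|\dot u(t)\|$ decay exponentially, and so does the distance from $u(t)$ to its limit. ∎

**Corollary 1:** Suppose that $\nabla^2f$ is positive definite at one optimal solution. Then every trajectory with $y(0)\ge0$ converges exponentially to a KKT point. If all $g_i$ have $\mu$-growth for a gauge satisfying (6), this holds for every initial point in $R^N$.

**Proof:** The optimal solution is unique, and $\nabla^2_{xx}L$ is positive definite on $S$. Apply Theorems 2 and 5. ∎

## 5. The Neural Network for Variational Inequality Problems

Let $F:R^n\to R^n$ be monotone and $C^1$, and let $X$ be the feasible set of (1). We seek $x^*\in X$ with
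$$F(x^*)^T(x-x^*)\ge0\qquad\text{for all }x\in X.\tag{23}$$
Replacing $\nabla f$ by $F$ in (2) and (7) gives the network
$$\dot x=-x+(x-F(x)+\nabla g(x)^Ty+A^Tz)^+,\qquad\dot y=-y+(y-g(x))^+,\qquad\dot z=b-Ax.\tag{24}$$
Assume again that $S\ne\emptyset$, and define $u^*$, $B$ and the index sets as before. The $x$-part of each point of $S$ solves (23).

**Definition 4:** An *undamped mode* of (24) is a nonzero $d\in\mathbb C^n$ satisfying (M1) and the following two conditions.

- For some $\omega>0$, $\big((B^TB+\mathrm i\omega\nabla F(x^*))d\big)_j=\omega^2d_j$ for all $j\in I\cup I_0$.
- $F$ and all $g_i$, $i\in J\cup J_0$, are affine on a relative neighborhood of $x^*$ in $x^*+\operatorname{span}\{\operatorname{Re}d,\operatorname{Im}d\}$.

**Theorem 6:** Theorems 1, 2 and 4 hold for (24), with Definition 4 in place of Definition 2.

**Proof:** Theorems 1 and 2 and Lemmas 1–4 use only that $\nabla f$ is monotone and $C^1$. The proof of Theorem 4 needs two changes.

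First, let $\xi=\operatorname{Re}(de^{\mathrm i\omega t})$ and suppose that the data are affine as in Definition 4. The first formula of (17) acquires the term $\theta\nabla F(x^*)\xi$, and (18) becomes
$$\dot\xi_j=(B^T\lambda-\nabla F(x^*)\xi)_j\quad(j\in I\cup I_0),\qquad\dot\lambda=-B\xi.$$
For a sinusoid $\lambda$ of mean zero, the second equation means $\lambda=\operatorname{Re}(\mathrm i\omega^{-1}Bde^{\mathrm i\omega t})$. The first is then exactly the eigenvector equation of Definition 4. An undamped mode therefore produces periodic solutions as before.

Second, given the circle of Lemma 4, we must show that $F$ is affine on the required set. On a small disc $\Delta=\{u^*+\theta c(t):0\le\theta\le\theta_0,\ t\in R\}$, the free coordinates of $H$ equal those of $-\theta\dot c(t)$. The map $\theta c(t)\mapsto\theta\dot c(t)$ is linear and skew-symmetric, so
$$(H(q)-H(q'))^T(q-q')=0\qquad(q,q'\in\Delta).$$
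By (3), $(F(x)-F(x'))^T(x-x')=0$ for $x,x'$ in the projection $\Delta_x$ of the disc. Apply Lemma 2 with $T=F$ and $K=R^n$, where $\mathcal G$ is the graph of $F$. It shows that $F$ is affine on $\Delta_x$, which is a relative neighborhood of $x^*$ in $x^*+\operatorname{span}\{\operatorname{Re}d,\operatorname{Im}d\}$. The argument of Theorem 4 shows that the active $g_i$ agree on $\Delta_x$ with their tangents at $x^*$. The rest of that proof is unchanged. ∎

## 6. Examples

**Example 1:** Example 1 of Alipour *et al.* (2011) has a strongly convex objective, linear and concave quadratic constraints, and the strictly feasible point $(0.1,0.7)$. Three of the four initial points listed there lie outside $\Omega$, so their theorem does not apply to them. Corollary 1 gives exponential convergence from every initial point.

**Example 2:** Consider
$$\min\tfrac12(x_1-1)^2\quad\text{s.t.}\quad\alpha(x_1-1)+x_2=1,\quad x\ge0.$$
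The solution is $(1,1)$, and the Hessian of the Lagrangian is singular everywhere, with kernel spanned by $(0,1)$. The modes are the nonzero multiples of $(\alpha,1)$, and the critical directions are the multiples of $(1,-\alpha)$. So every trajectory converges exponentially if $\alpha\ne0$, while nonconstant periodic solutions exist if $\alpha=0$.

**Example 3:** For $\alpha>-1$ consider
$$\min\tfrac12(x_1-1)^2\quad\text{s.t.}\quad\alpha-(x_1-1)-(x_2-1)^2\ge0,\quad x_2=1,\quad x\ge0.$$
All trajectories in $R^4$ are bounded by Theorem 2. There are three cases.

- If $\alpha>0$, the nonlinear constraint is inactive and $(0,1)$ is an undamped mode. Nonconstant periodic solutions exist.
- If $\alpha=0$, the constraint is active with multiplier zero. The modes are still the nonzero multiples of $(0,1)$, but the constraint is not affine along them. Every trajectory converges. The network is not exponentially convergent, since $\nabla^2_{xx}L=\operatorname{diag}(1,0)$ at the KKT point.
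- If $\alpha<0$, the multiplier is $-\alpha$ and $\nabla^2_{xx}L=\operatorname{diag}(1,-2\alpha)$ at the KKT point. Every trajectory converges exponentially.

## 7. Conclusions

For $C^2$ convex programs with a KKT point, all bounded trajectories of network (7) converge exactly when there is no undamped mode. The Osgood condition (6) identifies exactly those growth classes (5) in which all trajectories are guaranteed to be bounded. Both results extend to $C^1$ monotone variational inequalities. For programs with a unique optimal solution, exponential convergence is decided by the kernels of the Lagrangian Hessians.

The growth condition is sharp for classes of constraints, but it is not claimed to be necessary for each individual program. For instance, Theorem 2 covers the constraint $x_2-x_1^4\ge0$ only when its initial multiplier is nonnegative.
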